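# A Time-Reversal Approach to the Memory of Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear echo-state networks with symmetric connectivity are poor at recalling past inputs. We determine how much of this weakness survives non-linearity. In the stationary regime, the accuracy with which a Markov reservoir of any size recalls a random input at delay $\tau$ is limited by its entropy production, and we find the exact large-$\tau$ limit in two settings. For synchronous networks of exponential-family neurons with symmetric weights, fed i.i.d. binary inputs at power $p$, the best fraction of variance recalled is asymptotically $\min\{1,p/\log\tau\}$. For finite continuous-time reservoirs fed a random telegraph signal, with entropy production rate $\Sigma$ proportional to $\tau$, it is asymptotically $e^{2\tau/\Sigma}\operatorname{erfc}\sqrt{2\tau/\Sigma}$. Both limits are attained by purpose-built reservoirs that have linear readouts and draw all their energy from the input.

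## 1. Introduction

An echo-state network (ESN) stores the recent past of a time series in the state of a fixed recurrent reservoir, from which a trained readout retrieves it (Jaeger, 2001). A basic design question is which properties of the connectivity matrix $W$ allow a long memory in the presence of internal noise.

For linear networks much is known. Ganguli et al. (2008) showed that normal matrices have a fixed budget of Fisher memory. Couillet et al. (2016) computed the training and testing errors of large noisy linear ESNs. They found that symmetric (Wigner) reservoirs do far worse than i.i.d. ones on delay tasks, and left both this gap and the non-linear case for further study. Ran-Milo et al. (2024) later proved that real diagonal linear models need exponentially large dimension or parameters to copy their input.

For non-linear networks, there are capacity bounds in terms of the number of neurons (Dambre et al., 2012) and long-lived feed-forward designs (Toyoizumi, 2012). The role of symmetry is less clear, and simulations indicate that the linear picture can mislead (Wainrib, 2015).

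This article determines the cost of symmetry when the size, the gain and the activation are all free, within the class of exponential-family neurons. The relevant property of a symmetric network is that it is *reversible in time* when its input is frozen. Recall at a prescribed lag requires irreversibility, and a symmetric network can obtain it only from the input. We prove two sharp laws.

- **Synchronous updates, i.i.d. inputs.** Recalling a fraction $M$ of the input variance at a large delay $\tau$ requires an entropy production of about $M\log\tau$ per step. A symmetric network needs that much input power. For binary inputs, this power suffices.
- **Continuous time, finitely many states, telegraph input.** The cost is linear in $\tau$, and we obtain the whole limiting trade-off between accuracy and cost in closed form.

Symmetry therefore remains an obstruction under every activation in the class. It is nevertheless a mild one: the best synchronous symmetric networks need exponentially less power than any linear network with a normal matrix.

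The closest earlier results come from stochastic thermodynamics. Uncertainty relations bound the precision of a *current* by the entropy production, linearly in continuous time (Barato & Seifert, 2015; Gingrich et al., 2016) and exponentially in discrete time (Proesmans & Van den Broeck, 2017). They suggest the two scales above, but they do not bound recall, since a reservoir need not contain a current that serves as a clock. Oberreiter et al. (2022) stress a similar distinction in their conjecture on coherent oscillations.

Dissipation has also been related to non-predictive information (Still et al., 2012), to delayed transmission in small circuits (Mancini et al., 2015), to linear delay chains (Loos et al., 2019) and to tracking errors (Chen & Limmer, 2026). To our knowledge, the optimal accuracy of recall at long delays, over reservoirs of all sizes, has not been determined before.

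Section 2 states the two general bounds. Section 3 applies them to reversible networks and shows that they are attained. Section 4 draws consequences for ESN design. All proofs not given in the text are in the Appendix.

## 2. The Time-Reversal Framework

Consider a reservoir with state $x_t$, driven by a scalar input $u_t$ of zero mean and unit variance. Its *memory curve* is

$$M(\tau)\equiv \mathbb E\big[\,\mathbb E[u_{t-\tau}\mid x_t]^2\,\big].$$

The *score* of a readout $\psi$ is $1-\mathbb E(\psi(x_t)-u_{t-\tau})^2$, and $M(\tau)$ is the largest possible score. In particular, a readout trained on an independent run has expected testing error at least $1-M(\tau)$ on the delay task.

**Assumption 1 (Discrete time).**

1. *The inputs $u_t$, $t\in\mathbb Z$, are i.i.d., with $\kappa\equiv\mathbb Eu_t^4<\infty$.*
2. *The input $u_{t+1}$ is independent of $(x_s,u_s)_{s\le t}$. Given these variables and $u_{t+1}$, the state $x_{t+1}$ is drawn from a kernel $P_{u_{t+1}}(x_t,\cdot)$ on a standard Borel space.*
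3. *The process $(x_t,u_t)$ is stationary.*

Irreversibility is measured by the *entropy production* of the state sequence,

$$\Sigma\equiv \mathrm{KL}\big(\mathrm{Law}(x_0,x_1)\,\big\|\,\mathrm{Law}(x_1,x_0)\big).$$

**Theorem 1 (Memory bound in discrete time).** *Let Assumption 1 hold. For all integers $L\ge2$ and $\tau\ge3L^4$,*

$$M(\tau)\le\frac{\Sigma}{\log(\tau/L^4)}+\frac9L+\sqrt{\frac{2\kappa}{\tau}}.$$

*In particular, taking $L=\lceil\log^2\tau\rceil$ gives, uniformly over all reservoirs,*

$$M(\tau)\le(1+o(1))\frac{\Sigma}{\log\tau}+O\Big(\frac1{\log^2\tau}\Big).\tag{1}$$

The mechanism is simple. Each state carries a list of estimates of the past inputs, and one time step shifts this list by one place, almost exactly. A shift can be told apart from its inverse, so two successive states reveal the direction of time.

In continuous time there is no external pacing, and the reservoir must measure durations itself.

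**Assumption 2 (Continuous time).**

1. *The input $u_t\in\{\pm1\}$, $t\in\mathbb R$, flips at rate $1/2$, so that $\mathbb Eu_su_t=e^{-|t-s|}$.*
2. *The state lies in a finite set and jumps from $x$ to $y$ at rate $k_{u_t}(x,y)$.*
3. *The Markov chain $Z_t=(u_t,x_t)$ is stationary.*

With $q(z,z')$ the mean number of jumps from $z$ to $z'$ per unit time, the entropy production rate is

$$\Sigma\equiv\sum_{z\ne z'}q(z,z')\log\frac{q(z,z')}{q(z',z)}.$$

For $r>0$, define

$$\Phi(r)\equiv\int_{\mathbb R}\frac{e^{-2f^2/r}}{\pi(1+f^2)}\,df=e^{2/r}\operatorname{erfc}\sqrt{2/r}.\tag{2}$$

Both expressions equal $\mathbb Ee^{-|X|}$ for $X\sim\mathcal N(0,4/r)$.

**Theorem 2 (Memory bound in continuous time).** *For every $r>0$,*

$$\limsup_{\tau\to\infty}\ \sup\{M(\tau):\Sigma\le r\tau\}\le\Phi(r),$$

*where the supremum is over all reservoirs satisfying Assumption 2.*

The number of states and the jump rates are unrestricted. The bound therefore covers error correction, several clocks, and dissipation that adapts to what is stored. The proof treats all of these at once, by following along the lag axis a convex function modeled on the value function of a control problem.

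## 3. Asymptotic Performance

### 3.1. Synchronous Networks

We use networks of exponential-family neurons (Welling et al., 2004). Given $W\in\mathbb R^{n\times n}$, $m\in\mathbb R^n$, $\eta>0$ and a measure $\nu$ on $\mathbb R^n$, let

$$P_u(x,dy)=e^{h^\mathsf Ty-\Lambda(h)}\nu(dy),\qquad h=\frac{Wx+mu}{\eta^2},\qquad\Lambda(h)=\log\int e^{h^\mathsf Ty}\nu(dy).\tag{3}$$

Thus $x_{t+1}$ is $\varphi(Wx_t+mu_{t+1})$ plus centered noise, with activation $\varphi=\nabla\Lambda(\cdot/\eta^2)$. Biases are absorbed in $\nu$. We always assume that $\Lambda$ is finite, that $\varphi$ is Lipschitz, and that Assumption 1 holds with $\mathbb E\|x_t\|^2<\infty$. No bound is placed on $n$ or $\|W\|$.

The class contains the following neurons, in any combination.

- *Linear neurons.* For $\nu=\mathcal N(0,\eta^2I_n)$ we recover the model of Couillet et al. (2016), $x_{t+1}=Wx_t+mu_{t+1}+\eta\varepsilon_{t+1}$.
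- *Binary neurons.* For $\nu$ uniform on $\{\pm1\}^n$ we obtain the stochastic $\tanh$ network of Little (1974).
- *Softmax pools.* Here $\nu$ is uniform on the one-hot vectors of a group of coordinates.

The *input power* is

$$p\equiv\eta^{-2}\,\mathbb E[u_t\,m^\mathsf Tx_t].\tag{4}$$

If the input enters only through linear neurons, $p$ is exactly the usual signal-to-noise ratio $\|m\|^2/\eta^2$. In general, subtracting $\varphi(Wx_{t-1})$ from $x_t$ in (4) gives $p\le\mathrm{Lip}(\varphi)\|m\|^2/\eta^2$.

For symmetric $W$ and a frozen input, the dynamics (3) satisfies detailed balance (Peretto, 1984). The following is the counterpart for a random input.

**Proposition 1 (Sources of irreversibility).** *Every network (3) satisfies*

$$\Sigma\le p+\eta^{-2}\,\mathbb E\big[x_1^\mathsf T(W-W^\mathsf T)x_0\big].$$

*In particular, $\Sigma\le p$ when $W$ is symmetric.*

Let $M^\star(\tau,p)$ be the supremum of $M(\tau)$ over all networks (3) with symmetric $W$ and input power at most $p$.

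**Theorem 3 (Optimal symmetric networks).** *Let the inputs be uniform on $\{\pm1\}$, and fix $p_0>0$. As $\tau\to\infty$, uniformly in $p\ge p_0$,*

$$M^\star(\tau,p)=(1+o(1))\min\Big\{1,\frac p{\log\tau}\Big\}.$$

*This score is reached by a linear readout on $\tau^{1+o(1)}$ neurons arranged in softmax pools. The upper bound holds for every fixed input law allowed by Assumption 1.*

Since these networks have $\Sigma\le p$, the constant in (1) is optimal as well.

The construction stores energy taken from the fluctuations of the input, and spends it at a steady rate to move a pointer along a tape. It borrows two classical ideas: computation by descent of an energy (Bennett, 1982; Orponen, 1996) and rectification of a fluctuating force (Magnasco, 1993). The difficulty is to run forever, with symmetric pairwise weights, while wasting a vanishing share of the power.

### 3.2. Asynchronous Networks

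A reservoir satisfying Assumption 2 is called *passive* if, for some energy $H_u(x)=H(x)-u\,m(x)$,

$$e^{-H_u(x)}k_u(x,y)=e^{-H_u(y)}k_u(y,x)\qquad\text{for all }u,x,y.$$

Hopfield networks with symmetric $W$ and Glauber updates are passive, with $m(x)=m^\mathsf Tx/\eta^2$. As in (4), we set $p=\mathbb E[u_t\,m(x_t)]$.

Passive reservoirs satisfy $\Sigma=p$. Indeed, stationarity allows the ratio of fluxes in $\Sigma$ to be replaced by the ratio of rates. Then $\Sigma$ is the energy lost per unit time in jumps of $x$. It equals the energy gained in flips of $u$, which is $\frac12\mathbb E[2u_t\,m(x_t)]$.

**Theorem 4 (Optimal asynchronous reservoirs).** *Under Assumption 2, for every $r>0$,*

$$\lim_{\tau\to\infty}\ \sup\{M(\tau):\Sigma\le r\tau\}=e^{2/r}\operatorname{erfc}\sqrt{2/r}.$$

*The limit is reached by passive reservoirs of power at most $r\tau$, with a readout that is linear in a register of stored bits.*

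Hence an internal power supply gives no asymptotic advantage over the same power taken from the input. Since $1-\Phi(r)\sim\sqrt{8/(\pi r)}$ for large $r$, a small mean-square error $\epsilon$ at a long delay $\tau$ costs an entropy production of about $8\tau/(\pi\epsilon^2)$ per correlation time of the input.

## 4. Applications

In this section time is discrete and the inputs are uniform on $\{\pm1\}$.

### 4.1. Normal, symmetric and unrestricted $W$

The Haar, multi-memory and Wigner matrices of Couillet et al. (2016) are all normal. For a linear network with normal $W$ and $\|W\|<1$, the sum rule of Ganguli et al. (2008) reads

$$\sum_{k\ge0}(W^km)^\mathsf TS_0^{-1}W^km=\|m\|^2,\qquad S_0=\sum_{k\ge0}W^k(W^k)^\mathsf T.$$

Given the inputs, $x_t$ is Gaussian with covariance $\eta^2S_0$, so its mutual information with them is at most $p/2$. Independence of the inputs and Pinsker's inequality give $\sum_kM(k)\le p$. Since $M$ is non-increasing (Appendix A), $M(\tau)\le p/(\tau+1)$.

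At the other extreme is the linear amplifying chain $We_k=2e_{k+1}$, $m=e_1$, on $\tau+1$ neurons. Reading its last neuron gives $M(\tau)\ge p/(p+4/3)$.

For a fixed target score $M\in(0,1)$, we thus have the following comparison.

| Networks | Least power for delay $\tau\to\infty$ |
|---|---|
| Linear, normal $W$ | at least $M\tau$ |
| Model (3), symmetric $W$ | $(1+o(1))\,M\log\tau$ |
| Unrestricted $W$ | bounded |

### 4.2. In-network noise and the longest delay

The networks of Theorem 3 have low power because only one of their many input neurons is on at a time. The logarithmic scale also holds in the normalization of Couillet et al. (2016).

**Corollary 1 (Longest delay).** *Consider networks (3) with symmetric $W$ and $\|m\|=1$, in which the input enters only through linear neurons. Fix $\epsilon\in(0,1)$, and let $\tau_\epsilon(\eta)$ be the largest delay at which such a network has $M(\tau)\ge1-\epsilon$. As $\eta\to0$,*

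$$\frac{1-o(1)}{8\eta^2}\le\log\tau_\epsilon(\eta)\le\frac{1+o(1)}{(1-\epsilon)\eta^2}.$$

At a given noise level, adding neurons cannot extend the memory of these networks beyond a finite horizon.

## 5. Concluding Remarks

The gap between symmetric and non-symmetric reservoirs has a part that non-linearity removes and a part that it cannot remove. The second part is the cost of keeping time, which we have computed to leading order for both update schemes.

The results have limits. The optimal reservoirs are engineered and asymptotic, and we do not claim that random ones approach them. The reservoir of Theorem 4 changes many bits in one jump, and whether single-neuron Glauber updates can reach $\Phi$ remains open. A $\tanh$ network with *additive Gaussian* noise is covered by Theorem 1, but it is not of the form (3), so Proposition 1 does not apply to it. Finally, some assumption on the input is needed, because a periodic drive can supply a cheap clock (Barato & Seifert, 2016). Chaotic inputs lie between periodic and random ones and are a natural next case.

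## Appendix

### A. Proof of Theorem 1

Let $F_k(x)=\mathbb E[u_{-k}\mid x_0=x]$ for $k\ge0$. The Markov property gives $\mathbb E[u_{-k}\mid x_0,x_1]=F_k(x_0)$. By stationarity, $F_{k+1}(x_1)=\mathbb E[F_k(x_0)\mid x_1]$. Therefore

$$\mathbb E\big(F_k(x_0)-F_{k+1}(x_1)\big)^2=M(k)-M(k+1),$$

and $M$ is non-increasing. Define

$$d(x,y)^2=\sum_{k=0}^{\tau-1}\big(F_k(x)-F_{k+1}(y)\big)^2,\qquad g(x)^2=\sum_{k=0}^{\tau-2}\big(F_k(x)-F_{k+2}(x)\big)^2.$$

Telescoping and the triangle inequality give

$$\mathbb E\,d(x_0,x_1)^2\le1,\qquad g(x)\le d(x,y)+d(y,x).\tag{5}$$

*Informative states have large $g$.* Let $N=\tau-2L+3\ge\tau/2$. For $0\le k<N$, set $\bar F_k=\frac1L\sum_{j=0}^{L-1}F_{k+2j}$. This is the conditional mean of an average of $L$ independent inputs, so $\mathbb E\bar F_k^2\le1/L$. The triangle inequality gives $\sum_{k<N}(F_k-\bar F_k)^2\le L^2g^2/4$. Outside the set $\mathcal G=\{g^2\ge\tau/L^3\}$, it follows that

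$$\frac1N\sum_{k<N}F_k^2\le\frac2N\sum_{k<N}\bar F_k^2+\frac1L.$$

On $\mathcal G$ we use $F_k(x_0)^2\le\mathbb E[u_{-k}^2\mid x_0]$, together with $\mathbb E\big|\frac1N\sum_{k<N}u_{-k}^2-1\big|\le\sqrt{\kappa/N}$. Adding the two contributions,

$$M(\tau)\le\frac1N\sum_{k<N}M(k)\le\mathbb P(x_0\in\mathcal G)+\frac3L+\sqrt{\frac{2\kappa}\tau}.\tag{6}$$

*Large $g$ reveals the direction of time.* Let $\Pi$ and $\Pi'$ be the laws of $(x_0,x_1)$ and $(x_1,x_0)$, and let $B=\{d^2\ge\tau/(4L^3)\}$. By (5),

$$\Pi(B)\le\frac{4L^3}\tau\le\frac4{3L},\qquad\mathbb P(x_0\in\mathcal G)\le\Pi(B)+\Pi'(B).$$

Swapping coordinates shows that $\Sigma=\mathrm{KL}(\Pi'\|\Pi)$. Apply the variational inequality $\mathrm{KL}(\Pi'\|\Pi)\ge\int\psi\,d\Pi'-\log\int e^\psi d\Pi$ to $\psi=\lambda1_B$, with $\lambda=\log(\tau/L^4)\ge1$. This gives

$$\Sigma\ge\lambda\Pi'(B)-e^\lambda\Pi(B)\ge\lambda\Pi'(B)-4/L.$$

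Hence $\mathbb P(x_0\in\mathcal G)\le\Sigma/\lambda+6/L$, and (6) concludes. ∎

### B. Proof of Theorem 2

The function $\Phi$ is increasing and concave. Indeed, with $y=\sqrt{2/r}$,

$$\Phi(r)=\frac2{\sqrt\pi}\int_0^\infty e^{-t^2-2yt}dt,\qquad\Phi'(r)=\frac y{\sqrt\pi}\int_0^\infty s\,e^{-s^2/y^2-2s}ds,$$

and the last expression increases with $y$. Fix $r$ and put $\lambda=\Phi'(r)>0$. Concavity gives

$$\sup_{y>0}\{\Phi(1/y)-\lambda/y\}=\Phi(r)-\lambda r.\tag{7}$$

In this proof, $q$ denotes the flux of the time-reversed chain, which leaves $\Sigma$ unchanged, and $\mathcal L$ denotes its generator. Sums run over ordered pairs $z\ne z'$ with positive flux, and $\Delta\psi=\psi(z')-\psi(z)$. For all functions $\chi,\psi$ of the state,

$$\mathbb E[\chi\,\mathcal L\psi]=\sum q\,\chi(z)\Delta\psi,\qquad\sum q\,\Delta\psi=0.\tag{8}$$

Let $F_s(z)=\mathbb E[u_{-s}\mid Z_0=z]$. Then $\partial_sF_s=\mathcal LF_s$ and $|F_s|\le1$. Moreover $\mathbb EF_s^2$ is non-increasing and at least $M(s)$.

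**Step 1: a window of estimates.** Fix constants $K,f_*,\beta>0$. For the frequencies $f_j=2\pi j/K$ with $|f_j|\le f_*$, put

$$G_s^j=\frac1K\int_0^KF_{s+v}\,e^{-if_jv}dv,\qquad G_s=(G_s^j)_j,\qquad\Omega=\operatorname{diag}(f_j).$$

We use the real inner product $\langle a,b\rangle=\operatorname{Re}\sum_j\bar a_jb_j$. Parseval's identity gives $\|G_s\|\le1$. Integration by parts gives

$$\partial_sG_s=\mathcal LG_s=i\Omega G_s+\rho_s,\tag{9}$$

where every entry of $\rho_s$ equals $(F_{s+K}-F_s)/K$. Thus $\|\rho_s\|\le\bar\rho\equiv2\sqrt{1+Kf_*}/K$. By (8), the quantity $\mathcal E_s=\sum q\|\Delta G_s\|^2$ equals $-\partial_s\mathbb E\|G_s\|^2$, so $\int_0^\infty\mathcal E_s\,ds\le1$.

For $j\in\mathbb Z$, let $U^j=\frac1K\int_0^Ku_{-v}e^{-if_jv}dv$. The random probability measure $\varsigma_K=\sum_j|U^j|^2\delta_{f_j}$ has as its Fourier transform the circular empirical autocovariance of the input. By the ergodic theorem this tends to $e^{-|t|}$ as $K\to\infty$. So $\varsigma_K$ converges weakly, in probability, to the Cauchy law appearing in (2). Their expected Kolmogorov distance $\epsilon_K$ therefore tends to zero. It does not depend on the reservoir.

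By Parseval's identity, Jensen's inequality and stationarity,

$$M(\tau+K)\le\frac1K\int_0^K\mathbb EF_{\tau+v}^2\,dv\le\mathbb E\|G_\tau\|^2+\frac1{f_*}+2\epsilon_K.\tag{10}$$

**Step 2: a convex potential.** For $\theta\in[0,1]$ and $\|G\|\le1$, define

$$V(\theta,G)=\frac1\beta\log\int_0^\infty\exp\Big(\beta\langle G,e^{-2y\Omega^2}G\rangle-\frac{\beta\lambda\theta^2}y-y\Big)dy.$$

This function is continuous. Since $\langle G,e^{-2y\Omega^2}G\rangle\ge\|G\|^2-2f_*^2y$,

$$V(0,G)\ge\|G\|^2-\beta^{-1}\log(1+2\beta f_*^2).\tag{11}$$

Since $G_0^j=\mathbb E[U^j\mid Z_0]$, we have, for every $y$,

$$\langle G_0,e^{-2y\Omega^2}G_0\rangle\le\mathbb E\Big[\int e^{-2yf^2}\varsigma_K(df)\,\Big|\,Z_0\Big].$$

Each function $f\mapsto e^{-2yf^2}$ has total variation $2$. So (7) gives

$$\mathbb EV(1,G_0)\le\Phi(r)-\lambda r+2\epsilon_K.\tag{12}$$

Let $\operatorname{av}$ denote the average over $y$, with density proportional to the integrand in $V$. Set

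$$D=\operatorname{av}(e^{-2y\Omega^2}),\qquad R=\Big(\langle\Omega G,D\Omega G\rangle+\frac1{2\beta}\Big)^{1/2},\qquad a=\frac{iD\Omega G}R.$$

These are functions of $(\theta,G)$, and $D$ is diagonal with entries in $[0,1]$. We need three properties.

(a) The gradient of $V$ in $G$ is $2DG$. By Jensen's inequality,

$$V(\theta,G+h)-V(\theta,G)\ge\langle2DG,h\rangle+\langle h,Dh\rangle.$$

(b) For $\theta>0$, the integrand in $V$ vanishes at $y=0$ and $y=\infty$. Integrating its derivative gives $\lambda\theta^2\operatorname{av}(y^{-2})=2R^2$. Hence

$$-\partial_\theta V=2\lambda\theta\operatorname{av}(y^{-1})\le2\sqrt{2\lambda}\,R.$$

(c) The Cauchy–Schwarz inequality gives $\langle a,h\rangle^2\le\langle h,Dh\rangle$, so $\|a\|\le1$. Since $R\ge(2\beta)^{-1/2}$, we also have $\langle a,i\Omega G\rangle\ge R-(2\beta)^{-1/2}$. The derivative of an entry of $D$ in a direction $h$ is a covariance of modulus at most $2\beta\|h\|$. So $a$ is Lipschitz in $G$, with a constant $C$ that depends only on $\beta$ and $f_*$.

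**Step 3: bounding the current.** Fix $s<\tau$ and $\theta=1-s/\tau$. Write $D_z,R_z,a_z$ for the values at $(\theta,G_s(z))$, and put

$$\Gamma=\sum q\,\langle\Delta G_s,D_z\Delta G_s\rangle,\qquad b(z,z')=\langle a_z,\Delta G_s\rangle.$$

By (c), (8) and (9),

$$\mathbb ER\le\sum q\,b+\bar\rho+(2\beta)^{-1/2},\qquad\sum q\,b^2\le\Gamma.$$

The function $b$ is nearly antisymmetric, since $|b(z,z')+b(z',z)|\le C\|\Delta G_s\|^2$. On each unordered pair, keep the value of $b$ with the smaller modulus and extend it antisymmetrically. The resulting function $\tilde b$ satisfies $|\tilde b|\le|b|$ and $|\tilde b-b|\le C\|\Delta G_s\|^2$.

We now use a standard estimate for currents (cf. Shiraishi et al., 2016). Write $q'=q(z',z)$. The inequality $(q-q')\log(q/q')\ge2(q-q')^2/(q+q')$ gives $\sum(q-q')^2/(q+q')\le\Sigma$. Hence

$$\sum q\,\tilde b=\frac12\sum(q-q')\tilde b\le\frac12\Big(\Sigma\sum(q+q')\tilde b^2\Big)^{1/2}\le\sqrt{\Sigma\Gamma/2}.$$

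We conclude that

$$\mathbb ER\le\sqrt{\Sigma\Gamma/2}+C\mathcal E_s+\bar\rho+(2\beta)^{-1/2}.\tag{13}$$

**Step 4: integration over the lag.** By (a) and (8), $\mathbb E\langle2DG_s,\mathcal LG_s\rangle\le-\Gamma$. Together with (b) and (13), this gives

$$\frac d{ds}\mathbb EV(1-s/\tau,G_s)\le\frac{2\sqrt{\lambda\Sigma\Gamma}}\tau-\Gamma+\frac{2\sqrt{2\lambda}}\tau\Big(C\mathcal E_s+\bar\rho+(2\beta)^{-1/2}\Big).$$

The first two terms sum to at most $\lambda\Sigma/\tau^2$. Integrating over $[0,\tau]$ and using (10)–(12),

$$M(\tau+K)\le\Phi(r)+\lambda\Big(\frac\Sigma\tau-r\Big)+2\sqrt{2\lambda}\Big(\frac C\tau+\bar\rho+\frac1{\sqrt{2\beta}}\Big)+4\epsilon_K+\frac{\log(1+2\beta f_*^2)}\beta+\frac1{f_*}.$$

The right side depends on the reservoir only through $\Sigma$. Take $\Sigma\le r(\tau+K)$, and let $\tau$, $K$, $\beta$ and $f_*$ tend to infinity in that order. ∎

### C. Proof of Proposition 1

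Write $P_u(x,y)$ for the density in (3), and let $\bar P=\mathbb E_uP_u$. The stationary law has the positive $\nu$-density $\rho(y)=\mathbb E\bar P(x_0,y)$, and

$$\Sigma=\mathbb E\log\frac{\rho(x_0)\bar P(x_0,x_1)}{\rho(x_1)\bar P(x_1,x_0)}.$$

Let $u'$ be an independent copy of the input. Since $\Lambda$ grows at most quadratically, $\log P_{u_1}(x_0,x_1)$ and $\log P_{u'}(x_1,x_0)$ are integrable.

The variables $\log\rho(x_1)$ and $\log\bar P(x_0,x_1)$ are integrable too. Jensen's inequality bounds them below by integrable variables. For the upper bound, the ratios of $\rho(x_1)$ and $\bar P(x_0,x_1)$ to $P_{u_1}(x_0,x_1)$ both have mean one.

The terms in $\rho$ therefore cancel by stationarity. Applying Jensen's inequality to each remaining term gives

$$\Sigma\le\mathbb E\log P_{u_1}(x_0,x_1)-\mathbb E\log P_{u'}(x_1,x_0).$$

The pairs $(x_0,u_1)$ and $(x_1,u')$ have the same law, so the terms in $\Lambda$ cancel. Also $\mathbb E[u'm^\mathsf Tx_0]=0$. What remains is $p+\eta^{-2}\mathbb E[x_1^\mathsf TWx_0-x_0^\mathsf TWx_1]$. ∎

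### D. Proofs of Theorem 3 and Corollary 1

Both upper bounds follow from (1) and Proposition 1. For the lower bounds, take $\eta=1$ and $\tau$ large, and set

$$\ell=\lceil\log\tau\rceil,\quad b=\lceil\sqrt\ell\,\rceil,\quad\alpha=\ell+27b,\quad\mu=\ell+54b,\quad N=b\lceil\tau/b\rceil.$$

In each pool exactly one neuron is on. It is chosen with probability proportional to the exponential of its *field*, the corresponding entry of $Wx_t+mu_{t+1}$. Every weight below is assigned in both directions, and unspecified weights are zero. All weights are finite, so the stationary law is unique.

*The control pool.* Its neurons are the triples $q=(k,w,c)$, with phase $k\in\mathbb Z_N$, buffer $w=(w_0,\dots,w_{3b})\in\{\pm1\}^{3b+1}$ and charge $c\in\{0,\dots,\ell^3\}$. The input weight is $m_q=\mu w_0$.

For $a=\pm1$, the successor $q^a$ has phase $k+1$, buffer $(a,w_0,\dots,w_{3b-1})$ and charge

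$$c-\alpha\quad\text{if }a=w_1,\qquad\qquad\min\{\ell^3,c+\mu\}\quad\text{if }a=-w_1.$$

The first successor exists only when $c\ge\alpha$. The weight between $q$ and $q^a$ is minus the charge of $q^a$. All other weights inside this pool, including the diagonal, equal $-H$. We choose $H$ last, so large that the pool moves to a successor or a predecessor except with probability at most $e^{-\ell^3}$.

*The tape pools.* For each $j\in\mathbb Z_{N/b}$ there is a pool of neurons $(j,v)$, with $v=(v_0,\dots,v_{b-1})\in\{\pm1\}^b$. Each has self-weight $3\ell$. If $k=(j+1)b+i$ with $0\le i\le2b$, the control neuron $(k,w,c)$ is linked with weight $6b\min\{i,2b-i\}$ to the neuron $(j,v)$ defined by $v_l=w_{b+i-l}$. Thus $v_l$ is the symbol that entered the buffer at phase $jb+l$.

*The output pool.* It has one unconnected neuron, and neurons $(k',a)\in\mathbb Z_N\times\{\pm1\}$. The neuron $(k',a)$ is linked to every control neuron of phase $k$ with weight $-b\operatorname{dist}(k',k+1-\tau)$, where the distance is cyclic. If $k'=jb+l$ with $0\le l<b$, it is also linked with weight $b$ to every $(j,v)$ with $v_l=a$. The readout vector $\omega$ equals $a$ on $(k',a)$ and zero elsewhere.

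This network has $\tau^{1+o(1)}$ neurons and power $p\le\mu=(1+o(1))\log\tau$.

**Step 1: the control follows the input.** Whatever the states of the other pools, the fields that they exert on a control neuron and on a successor differ by at most $13b$. Indeed, two tape weights change by $6b$ each, the words they point to are unchanged, and the output weight changes by at most $b$. On any two neighbors of the current neuron $q=(k,w,c)$, these fields thus differ by at most $26b$.

The remaining fields, shifted by the common constant $c$, are as follows for an input value $u$.

| Candidate | Field |
|---|---|
| any predecessor | $\mu w_1u$ |
| $q^{w_1}$ | $\alpha+\mu w_1u$ |
| $q^{-w_1}$ | between $-\mu-\mu w_1u$ and $-\mu w_1u$ |

There are at most $2(\ell^3+1)$ predecessors. Since $\alpha-26b=\ell+b$ and $\mu-\alpha-26b=b$, two facts follow.

(i) If $c\ge\alpha$, then for any real $u$ the control moves to a successor, except with probability $O(\ell^3e^{-\ell-b})=o(1/\tau)$.

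(ii) If $|u|\ge1$ and $q^{\operatorname{sign}u}$ exists, it is chosen with probability $1-O(e^{-b})$.

**Step 2: the charge rarely runs out.** Each value of $w_1u_{t+1}$ has conditional probability $1/2$. By (ii), up to an event of probability $O(e^{-b})$, one value raises the charge to $\min\{\ell^3,c+\mu\}$ and the other lowers it by at most $\alpha$. The latter is automatic when $c<\alpha$. No move to a neighbor lowers the charge by more than $\mu$.

Let $\theta=(\mu-\alpha)/(4\mu^2)$, which is of order $\ell^{-3/2}$. Using $e^y\le1+y+y^2$ for $|y|\le1$,

$$\tfrac12\big(e^{\theta\alpha}+e^{-\theta\mu}\big)+O(e^{-b})\le1-\frac{(\mu-\alpha)^2}{16\mu^2}+O(e^{-b})\le1-\frac1\ell.$$

Accounting for the cap and for moves to non-neighbors,

$$\mathbb Ee^{-\theta c_{t+1}}\le(1-1/\ell)\,\mathbb Ee^{-\theta c_t}+2e^{-\theta\ell^3}.$$

By stationarity, $\mathbb P(c_t<\alpha)\le2\ell e^{\theta\alpha-\theta\ell^3}=o(1/\tau)$.

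**Step 3: recall.** By Steps 1 and 2, with probability $1-o(1)$ the control moves to a successor at all times $t-\tau,\dots,t-1$, and the symbol entering at time $t-\tau$ is $u_{t-\tau}$. Let $jb+l$ be the phase at that time.

At most $2b$ steps later, the phase is $(j+2)b$. The neuron of tape pool $j$ that carries the buffered word then has field at least $6b^2\ge6\ell$, against at most $3\ell+b$ for the others. Because $N\ge\tau$, the control favors no other neuron of this pool up to time $t-1$. Once on, this neuron therefore has field at least $3\ell$, against at most $b$. Each of these at most $\tau$ updates fails with conditional probability at most $2^be^{b-3\ell}=o(1/\tau)$.

At time $t$, the output neuron $(jb+l,u_{t-\tau})$ then has field $b$. The neuron with the opposite sign and the unconnected neuron have field $0$. The at most four neurons at distance $d\ge1$ have field at most $b-bd$. Hence $\omega^\mathsf Tx_t=u_{t-\tau}$ with probability $1-o(1)$. Since $|\omega^\mathsf Tx_t|\le1$, the score is $1-o(1)$. This proves Theorem 3 for $p\ge\mu$.

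**Step 4: lower powers.** Let $p<\mu$. Add to the control pool a *rest* neuron with no input weight and with self-weight $\vartheta$. Link it with weight $-H'$ to the other control neurons and to the output neurons $(k',a)$. Call the states in which it is off *active*.

For fixed $\tau$, the probability of leaving the active states in one step is $O(e^{-H'})$, uniformly in $\vartheta$. Their stationary mass is continuous in $\vartheta$. It tends to $0$ as $\vartheta\to+\infty$, and is at least $1-O(e^{-H'})$ as $\vartheta\to-\infty$. For large $H'$ we may thus choose $\vartheta$ so that this mass is $p/\mu$. The power is then at most $p$.

Now let $H'\to\infty$. The stationary fluxes between rest and activity are equal, and both vanish. Any limit point of the stationary law restricted to the active states dominates its own image under the original kernel. The two have equal mass, so this limit is $p/\mu$ times the original stationary law. At rest, the readout is zero with probability tending to one. The score therefore tends to $p/\mu$ times that of Step 3, which proves Theorem 3.

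**Proof of the lower bound in Corollary 1.** Let $s\ge8\mu$. In the network of Steps 1–3, remove the input weights and add one linear neuron $z$. Give it input weight $\sqrt s$, and link it to each control neuron with weight $2\mu w_0/\sqrt s$. In place of $u_{t+1}$, the control now receives

$$\frac{2z_t}{\sqrt s}=2u_t\pm\frac{4\mu}s+\frac{2\varepsilon_t}{\sqrt s},\qquad\varepsilon_t\sim\mathcal N(0,1).$$

This has the sign of $u_t$ and modulus at least $1$, except with probability $2e^{-s/32}=O(e^{-b})$. The pair $(u_t,\varepsilon_t)$ is independent of the pool states up to time $t$. Pairs of consecutive pool states form a finite irreducible chain, so there is a unique stationary regime.

Facts (i) and (ii) were stated for real $u$, so Steps 2 and 3 apply and give a score $1-o(1)$ at delay $\tau+1$. Multiplying the states and $m$ by $s^{-1/2}$ yields a network with $\|m\|=1$ and $\eta^2=1/s$. ∎

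### E. Proof of Theorem 4

By Theorem 2, only the construction is needed. Fix $r>0$ and $\delta\in(0,1)$, and set

$$A=r\tau\delta,\quad A'=A+\sqrt\tau,\quad N=\lceil\tau^2\rceil,\quad g=\Big\lfloor\frac2{1-e^{-\delta}}\Big\rfloor+1,\quad\mu=\frac{gA'}2.$$

A state $(i,c,w)$ consists of a clock position $i\in\{-N,\dots,N-1\}$, a charge $c\in\{0,\dots,\lceil\tau\rceil\}$ and a register $w=(w_0,w_1,\dots)$ of $\lceil2\tau/\delta\rceil$ signs. Its energy is

$$H_u=A'c-Ai/N-\mu uw_0.$$

Within its range, the clock moves up at rate $k_+$ and down at rate $k_-=k_+e^{-A/N}$, where $k_+-k_-=N/\delta$.

From $i=N-1$, a *tick* occurs at rate $k_+$. It resets $i$ to $0$, shifts the register and writes the current input into $w_0$. If this input differs from the old $w_0$, the charge becomes $\min\{\lceil\tau\rceil,c+g-1\}$. Otherwise the charge becomes $c-1$, and in this case the tick is blocked when $c=0$.

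Every tick lowers the energy by at least $\sqrt\tau$. Give the reverse ticks the rates required by detailed balance. The reservoir is then passive, with

$$\Sigma=p\le\mu=(g\delta/2+o(1))\,r\tau.\tag{14}$$

Start it from a stationary law at time $0$, and read it at time $3\tau$.

**Step 1: negligible events.** The rate $k_+$ is polynomial in $\tau$. A state has $O(\tau)$ reverse ticks, each of rate at most $k_+e^{-\sqrt\tau}$. With probability $1-o(1)$ none occurs before time $3\tau$, so we may study the process without them.

Drive the clock by two Poisson processes of rates $k_\pm$, independent of the input, and let $Y_t$ be their difference. From any point, $Y$ ever drops by $N$ with probability $(k_-/k_+)^N=e^{-A}$. A union bound over its upward jumps shows that, with probability $1-o(1)$, the clock does not reach $-N$ between the first tick and time $3\tau$. On this event each further tick requires $Y$ to gain at least $N$. So, with probability $1-o(1)$, fewer than $\tau^2$ ticks occur.

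**Step 2: ticks are soon never blocked.** From any state, a tick occurs within time $1+3\delta$ with probability bounded below, uniformly for large $\tau$. It suffices that $u=-w_0$ throughout the last $3\delta$ of this time, while $Y$ gains $2N$. Hence $\lceil\sqrt\tau\rceil$ ticks occur before time $\tau$ with probability $1-o(1)$.

After a tick that leaves $c\ge1$, the time to the next tick is independent of the input and tends to $\delta$ in probability. The next symbol thus differs from the last with probability tending to $(1-e^{-\delta})/2>1/g$. If $c=0$, the next tick always raises the charge.

The charge $c_n$ after the $n$-th tick therefore has a positive drift and bounded steps. So there are $\theta>0$ and $\gamma<1$, independent of $\tau$, such that

$$\mathbb Ee^{-\theta c_{n+1}}\le\gamma\,\mathbb Ee^{-\theta c_n}+e^{-\theta\tau}.$$

It follows that $\mathbb P(c_n=0)\le\gamma^{n-1}+e^{-\theta\tau}/(1-\gamma)$, whose sum over $\sqrt\tau\le n\le\tau^2$ is $o(1)$.

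Put $C_t=\delta Y_t/N$. With probability $1-o(1)$, from some tick before time $\tau$ until time $3\tau$, the ticks are exactly the successive first passages of $C$ through a grid of mesh $\delta$.

**Step 3: the timing error.** The process $C_t-t$ is a martingale with independent increments and vanishing jumps. Its variance per unit time is

$$\frac{\delta^2(k_++k_-)}{N^2}=\frac\delta N\coth\frac A{2N}=\frac{2+o(1)}{r\tau}.$$

Hence $\xi=C_{3\tau}-C_{2\tau}-\tau$ converges in law to $\mathcal N(0,2/r)$. It is independent of the input.

By Doob's inequality, the supremum of $|C_t-t|$ on $[0,3\tau]$ is bounded in probability. Its oscillations within distance $\sqrt\tau$ of the times $2\tau$ and $3\tau$ tend to zero in probability. Two consequences hold up to errors that vanish in probability. The last grid point passed by time $3\tau$ lies within $\delta$ of $C_{3\tau}$. Also, a level $C_{2\tau}+y$ is first passed at time $2\tau+y$, uniformly for bounded $y$.

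Thus, when $|j\delta-\tau|$ is bounded, the entry $w_j$ at time $3\tau$ was written within $2\delta$ of the time $3\tau-j\delta+\xi$, with probability $1-o(1)$. The input flips in this window with probability at most $2\delta$.

**Step 4: the readout.** Let $\xi',\xi''$ be $\mathcal N(0,2/r)$ variables, independent of each other and of everything else. Take

$$\hat u=\sum_j\omega_jw_j,\qquad\omega_j=\mathbb P\big(j\delta\le\tau+\xi'<(j+1)\delta\big).$$

Let $\tilde u$ be the average of $u_{2\tau+\xi-\xi'}$ over $\xi'$. Step 3 gives $\mathbb E|\hat u-\tilde u|\le4\delta+o(1)$, and both variables are bounded by one. As an estimate of $u_{2\tau}$, the variable $\tilde u$ has score

$$2\,\mathbb E[\tilde u\,u_{2\tau}]-\mathbb E\tilde u^2=2\,\mathbb Ee^{-|\xi-\xi'|}-\mathbb Ee^{-|\xi'-\xi''|}\longrightarrow\Phi(r).$$

So $\hat u$ has score at least $\Phi(r)-O(\delta)-o(1)$.

Finally, $g\delta/2\to1$ as $\delta\to0$. Run the construction with any $r'<r$ in place of $r$, and with $\delta$ small. By (14), its power is at most $r\tau$ for large $\tau$. Letting $\delta\to0$ and then $r'\to r$ completes the proof. ∎
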